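\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{How Far Does Weak-Strong Convexity Accelerate\\ on the Grassmann Manifold?}
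\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block Rayleigh quotient on the Grassmann manifold $\Gr(n,p)$ is smooth, grows quadratically and is geodesically weakly-strongly convex. Its convexity constant vanishes as the largest principal angle to the minimizer approaches $\pi/2$. Alimisis, Vary and Vandereycken derived local acceleration from these three properties and proposed them as the basis for further progress. We study the class of all functions with these properties and condition number $\kappa$, allowing one exact geodesic search and one gradient per iteration. For $p=1$, we give a Nesterov-type method that reaches accuracy $\varepsilon$ from a random start in $\bigO(\sqrt{\kappa}\log(n/\varepsilon))$ iterations with high probability. This is the Lanczos rate, obtained for objectives that need not be quadratic. For every $p$ and every known bound $r<\pi/2$ on the initial distance, we give a method that needs $\bigO(\sqrt{\kappa/\cos r}+\sqrt\kappa\log(1/\varepsilon))$ iterations, plus a term independent of $\kappa$. For $p\geq2$, large $n$ and $1/\kappa\lesssim\cos r\ll1$, we prove that every deterministic method needs $\Omega(\sqrt{\kappa/\cos r})$ iterations. Thus the three properties give global acceleration for lines, and cannot give it to deterministic methods for subspaces.
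\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\geq\dots\geq\lambda_n$ and gap $\delta=\lambda_p-\lambda_{p+1}>0$. Its leading invariant subspace $\V$ of dimension $p$ minimizes the block Rayleigh quotient
\[
 f(\myspan(X))=-\Tr(X^TAX),\qquad X^TX=I_p,
\]
on the Grassmann manifold $\Gr(n,p)$. The Lanczos and Chebyshev iterations find $\V$ from a random start in a number of steps proportional to $1/\sqrt\delta$. The quality of the start enters only through a logarithm \cite{saad}. The classical proofs use polynomials in $A$.

Alimisis and Vandereycken \cite{av} found a different explanation of why this nonconvex problem is easy. The function $f$ is smooth, has quadratic growth, and satisfies a weak form of geodesic strong convexity with respect to $\V$. From these properties alone, Alimisis, Vary and Vandereycken \cite{avv} proved that a Nesterov-style method attains the rate $1/\sqrt\delta$, provided that it starts within distance $\bigO(\delta^{3/4})$ of $\V$. They attribute this restriction to the analysis, list it as a main open issue, and expect the same convexity structure to underlie any improvement. This leads to the following question.

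\begin{tcolorbox}
Do smoothness, quadratic growth and weak-strong convexity suffice for acceleration from an arbitrary start, with only logarithmic dependence on its quality? If they do not, how far from the minimizer do they suffice?
\end{tcolorbox}

The difficulty is that the convexity constant degenerates. It is proportional to the cosine of the largest principal angle between the iterate and $\V$. At a random start with $p$ fixed, this cosine is of order $n^{-1/2}$. In Euclidean space, a weak convexity constant $a$ costs a factor $1/a$, and this cannot be avoided \cite{hss}. Even a lossless transfer of the Euclidean theory would therefore give a factor $\sqrt n$ where Lanczos has $\log n$.

The answer turns out to depend on $p$. For $p=1$, the degeneration costs only a logarithm. For $p\geq2$, it costs every deterministic method a polynomial factor, and we identify this factor on nearly the whole ball of radius $\pi/2$ around $\V$.

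\section{Contributions and related work}

\subsection{Contributions}

Let $\F(\gamma,\mu)$ be the class of functions with the three properties (Definition~\ref{def:class}), and let $\kappa=\gamma/\mu$. For the block Rayleigh quotient, $\kappa$ is proportional to $(\lambda_1-\lambda_n)/\delta$. As in \cite{avv}, an iteration consists of one exact geodesic search and one gradient evaluation, and $\gamma,\mu$ are known. We prove three results.

\begin{enumerate}
\item \emph{Global acceleration for $p=1$} (Theorem~\ref{thm:line}). From any initial angle $\theta<\pi/2$, accuracy $\varepsilon$ is reached in $\bigO(\sqrt\kappa\log(2/(\varepsilon\cos\theta)))$ iterations.

\item \emph{Acceleration in the ball of radius $\pi/2$, for every $p$} (Theorem~\ref{thm:ball}). Given a bound $r<\pi/2$ on the initial distance, accuracy $\varepsilon$ is reached in
\[
 \bigO\left(\sqrt{\frac{\kappa}{\cos r}}+\frac1{\cos r}\log\frac2{\cos r}+\sqrt\kappa\log\frac1\varepsilon\right)
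\]
iterations. The radius in \cite{avv} is $\bigO(\kappa^{-3/4})$.

\item \emph{Lower bounds for $p\geq2$} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). These hold for all deterministic methods, when $n$ is large enough. The first term above is necessary for $C/\kappa\leq\cos r\leq c$. In particular, $\Omega(\kappa)$ iterations can be necessary at distance less than $\pi/2$. Just beyond $\pi/2$, a start whose largest angle has cosine $n^{-1/2}$ can require $\Omega(\sqrt{\kappa n})$ iterations.
\end{enumerate}

Here and below, $c$, $C$ and the constants in $\bigO(\cdot)$ are positive and absolute. The hard functions satisfy the three properties on the whole manifold, but they are not Rayleigh quotients. The third result therefore limits what can be deduced from these properties. It does not limit methods that use the linearity of $A$.

\subsection{Acceleration on manifolds and under weak convexity}

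Riemannian versions of Nesterov's method \cite{nesterov} for geodesically convex functions include \cite{zs,as,ky}. Mart\'inez-Rubio \cite{mr} obtains global acceleration for such functions on balls in spherical and hyperbolic spaces, with constants that depend on the radius. Wang, Zarifis and Diakonikolas \cite{wzd} study a gradient alignment condition on the sphere, with the Rayleigh quotient as one example.

For weakly-quasi-convex (or quasar-convex) functions with a fixed constant, Euclidean acceleration by line search is due to \cite{nggd,hss}. A Riemannian version appears in \cite{aobl}, where the bound retains an unaccelerated curvature term. We take the geodesic search from these works. Forming momentum by extrapolating through two points goes back to \cite{nesterov}, and it has been used on manifolds, for instance in \cite{siegel}.

The lower bounds of \cite{hm,cb} rely on negative curvature and do not apply to $\Gr(n,p)$. Our lower bound uses the resisting oracle of \cite{ny} and a chain function modelled on \cite{cdhs}. The closest result is the Euclidean lower bound for a fixed quasar-convexity constant in \cite{hss}. In our setting the geometry prescribes the constant at every point, and Theorem~\ref{thm:line} shows that a small constant at the start does not by itself imply hardness.

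\subsection{Accelerated eigensolvers}

For Rayleigh quotients, global accelerated rates are known for Lanczos \cite{kw,saad} and for subspace iteration with momentum \cite{xu}. The dependence $\log(n)/\sqrt\delta$ is optimal in high dimension, even for randomized methods \cite{ser}. The dependence on $\kappa$ and $n$ in Theorem~\ref{thm:line} is therefore optimal as well. The convexity-based accelerated eigensolvers of \cite{avv,sc,scb} assume a sufficiently accurate start.

\section{Geometry of the Grassmann manifold and the function class}

We recall what we need and refer to \cite{handbook} for details. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

\paragraph{Geodesics and angles.}
A subspace $\X\in\Gr(n,p)$ is represented by an orthonormal basis $X$. For a suitable basis, a geodesic from $\X$ has the form $t\mapsto\myspan(X\cos t\Sigma+Q\sin t\Sigma)$, where $\Sigma$ is diagonal and $X^TQ=0$. Its speed is $\|\Sigma\|$, and it stays inside a subspace of $\R^n$ of dimension at most $2p$. Geodesics of length less than $\pi/2$ are minimizing. We write $\Log_\X\Y$ for the initial velocity of a minimizing geodesic from $\X$ to $\Y$, choosing any one if there are several.

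Given the minimizer $\V$, let $\theta_1\leq\dots\leq\theta_p$ be the principal angles between $\X$ and $\V$, and set
\[
 d(\X)=\dist(\X,\V)=\Big(\sum_j\theta_j^2\Big)^{1/2},\qquad
 a(\X)=\frac{\theta_p}{\tan\theta_p}.
\]
Then $\cos\theta_p\leq a(\X)\leq\frac\pi2\cos\theta_p$.

\paragraph{Curvature.}
The sectional curvatures are nonnegative. The hinge form of Toponogov's theorem \cite[Theorem 2.2]{ce} then gives
\begin{equation}\label{eq:hinge}
 \dist(\Exp_\Y G_1,\Exp_\Y G_2)\leq\|G_1-G_2\|
\end{equation}
whenever at least one of the two geodesics from $\Y$ is minimizing.

\begin{definition}\label{def:class}
Let $0<\mu\leq\gamma$. A $C^1$ function $f$ on $\Gr(n,p)$ belongs to $\F(\gamma,\mu)$ if there is a subspace $\V$, with $f^*=f(\V)$, such that:
\begin{itemize}
\item[(S)] the derivative of $f$ along every unit-speed geodesic is $\gamma$-Lipschitz;
\item[(G)] $f(\X)-f^*\geq\frac\mu2d(\X)^2$ for all $\X$;
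\item[(W)] whenever $\theta_p<\pi/2$,
\[
 f(\X)-f^*\leq\frac1{a(\X)}\langle\grad f(\X),-\Log_\X\V\rangle-\frac\mu2d(\X)^2 .
\]
\end{itemize}
\end{definition}

The block Rayleigh quotient belongs to this class with $\gamma=2(\lambda_1-\lambda_n)$ and $\mu=8\delta/\pi^2$; see \cite{av} or \cite[Propositions 3, 6 and 7]{avv}. Our upper bounds do not use the last term of (W). For $g=\grad f(\X)$ and $0<\eta\leq1/\gamma$, property (S) has the standard consequences
\begin{equation}\label{eq:descent}
 f(\Exp_\X(-\eta g))\leq f(\X)-\frac\eta2\|g\|^2,\qquad
 \frac{\|g\|^2}{2\gamma}\leq f(\X)-f^*\leq\frac\gamma2d(\X)^2.
\end{equation}

\paragraph{Oracle.}
A \emph{query} is a subspace $\mathcal S\subseteq\R^n$ of dimension at most $2p$. The answer consists of $f$ and $\grad f$ at all $p$-dimensional subspaces of $\mathcal S$. One query therefore covers an exact geodesic search and the gradient at its result. A \emph{deterministic method} receives $\gamma$, $\mu$ and a start $\X_0$, and it may also be told the initial principal angles. Its queries and its output are arbitrary functions of these data and of the previous answers. The algorithm of \cite{avv} and both of ours use one query per iteration.

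\section{Global acceleration for $p=1$}

We view $f$ as an even function on the unit sphere, with $\V=\myspan(v)$ and $\|v\|=1$. If $\langle y,v\rangle=\cos\theta>0$, then $\Log_yv=\frac{\theta}{\sin\theta}(v-y\cos\theta)$. Hence (W) implies
\begin{equation}\label{eq:linear}
 -\langle\grad f(y),v\rangle\geq(f(y)-f^*)\,\langle y,v\rangle .
\end{equation}
This inequality is homogeneous in $v$, so a small overlap $\langle y,v\rangle$ grows at the same relative speed as a large one. To use this, we accumulate gradients in an unnormalized vector $w_k$ and compare its overlap with its length.

\begin{algorithm}[H]
\caption{One phase of length $K$ on the sphere}\label{alg:line}
\begin{algorithmic}[1]
\STATE Given a unit vector $x$, set $x_1=w_1=x$.
\FOR{$k=1,\dots,K$}
\STATE Let $y_k$ minimize $f$ on the shorter arc from $x_k$ to $w_k/\|w_k\|$, and let $g_k=\grad f(y_k)$.
\STATE $x_{k+1}=\Exp_{y_k}(-g_k/(2\gamma))$
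\STATE $w_{k+1}=w_k-\alpha_kg_k$, where $\alpha_k=k/(8\gamma)$
\ENDFOR
\STATE Return the midpoint $\bar x$ of the shorter arc from $x_{K+1}$ to $w_{K+1}/\|w_{K+1}\|$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:line}
Suppose that $\langle x,v\rangle>0$. Put $\Delta_k=f(y_k)-f^*$ and $S_k=\sum_{i\leq k}\alpha_i\Delta_i$. Then, for $0\leq k\leq K$,
\[
 \langle x_{k+1},v\rangle\geq\langle x,v\rangle,\qquad
 \langle w_{k+1},v\rangle\geq(1+S_k)\langle x,v\rangle,\qquad
 \|w_{k+1}\|^2\leq1+S_k .
\]
\end{proposition}

\begin{proof}
The case $k=0$ is clear. Assume the claims for $k-1$. Then $x_k$ and $w_k/\|w_k\|$ lie in the cap $\{y:\langle y,v\rangle\geq\langle x,v\rangle\}$. This cap is geodesically convex, so it contains $y_k$. The second claim now follows from \eqref{eq:linear}.

Let $\tau=\|g_k\|/(2\gamma)$. By \eqref{eq:descent}, $\tau^2\leq\Delta_k/(2\gamma)\leq\pi^2/16$. Thus \eqref{eq:linear} gives
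\[
 \frac{\langle x_{k+1},v\rangle}{\langle y_k,v\rangle}
 \geq\cos\tau+\frac{\sin\tau}{\tau}\cdot\frac{\Delta_k}{2\gamma}
 \geq\cos\tau+\tau\sin\tau\geq1,
\]
which proves the first claim.

The search ensures that $\langle g_i,w_i\rangle\geq0$ and $f(y_i)\leq f(x_i)$. By \eqref{eq:descent}, $\|g_i\|^2\leq4\gamma(\Delta_i-\Delta_{i+1})$ for $i<k$, and $\|g_k\|^2\leq4\gamma\Delta_k$. Summation by parts yields
\[
 \|w_{k+1}\|^2\leq1+\sum_{i\leq k}\alpha_i^2\|g_i\|^2
 \leq1+4\gamma\sum_{i\leq k}(\alpha_i^2-\alpha_{i-1}^2)\Delta_i\leq1+S_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:line}
Let $p=1$, $f\in\F(\gamma,\mu)$ and $0<\varepsilon\leq1$. Repeat Algorithm~\ref{alg:line} with $K=\lceil8\sqrt\kappa\rceil$, starting at an angle $\theta<\pi/2$ from $\V$. The distance to $\V$ is at most $\varepsilon$ after
\[
 \bigO\left(\sqrt\kappa\,\log\frac{2}{\varepsilon\cos\theta}\right)
\]
iterations. From a uniformly random start, $\bigO(\sqrt\kappa\log(n/\varepsilon))$ iterations suffice with probability at least $1-1/n$.
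\end{theorem}

\begin{proof}
Choose the sign of $v$ so that the initial overlap is positive. Let $E(y)=-2\log\langle y,v\rangle$, so that $E(y)\geq d(y)^2$. By Proposition~\ref{prop:line}, the normalized vector $w_{K+1}$ has $E\leq E(x)-\log(1+S_K)$. The overlap of a midpoint is at least the arithmetic mean of the two overlaps, and hence at least their geometric mean. Therefore
\begin{equation}\label{eq:phase}
 E(\bar x)\leq\tfrac12\big(E(x)+E(x_{K+1})-\log(1+S_K)\big),\qquad E(x_{K+1})\leq E(x).
\end{equation}
Let $\varphi=d(x_{K+1})$. The function values decrease within a phase, so (G) gives
\begin{equation}\label{eq:SK}
 S_K\geq\frac{K^2}{16\gamma}\big(f(x_{K+1})-f^*\big)\geq2\varphi^2 .
\end{equation}
If $\varphi\leq\pi/4$, then $E(x_{K+1})=\log(1+\tan^2\varphi)\leq\log(1+2\varphi^2)$, and so $E(\bar x)\leq E(x)/2$. Otherwise $S_K\geq1$, and $E(\bar x)\leq E(x)-1/3$. After $\lceil6\log(1/\cos\theta)\rceil$ phases we thus have $E\leq2/3$, and every further phase halves $E$.

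For a random start, $\Pr(\cos\theta\leq t)\leq t\sqrt n$. Taking $t=n^{-3/2}$ gives the last claim.
\end{proof}

\paragraph{Remark.}
By \eqref{eq:phase}, no phase increases $E$, whatever its length. If $\mu$ is unknown, one can run, for $J=0,1,\dots$ and $j=0,\dots,J$, a block of $2^{J-j}$ phases of length $2^j$. This replaces the bound $N$ of the theorem by $\bigO(N\log N)$.

\section{Acceleration in the ball of radius $\pi/2$}

For $p\geq2$, property (W) is not linear in the minimizer, and we work with $h=d^2/2$ instead. The analysis in \cite{avv} loses a factor each time the estimate sequence changes tangent space, which forces a small radius. We avoid this loss by estimating $h$ at the momentum point from two points behind it on the same geodesic.

\subsection{An extrapolated potential}

For a geodesic $c:\R\to\Gr(n,p)$, put
\[
 q(t)=h(c(t))-\tfrac12\|c'\|^2(1-t)^2 .
\]
By \eqref{eq:hinge}, $q$ has an affine upper support at every point, so it is concave. For $t\in[0,1]$ and $\Lambda>0$, let $t^-=t-(1-t)/\Lambda$ and define
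\begin{equation}\label{eq:Psi}
\begin{aligned}
 \Psi(c,t,\Lambda)&=(1+\Lambda)q(t)-\Lambda q(t^-)\\
 &=(1+\Lambda)h(c(t))-\Lambda h(c(t^-))+\tfrac12\Lambda(1+\Lambda)\|c'\|^2(t-t^-)^2 .
\end{aligned}
\end{equation}
For $t<1$, this is the value at $1$ of the secant of $q$ through $t^-$ and $t$.

\begin{lemma}\label{lem:secant}
If $t\in[0,1]$ and $\Lambda'\geq\Lambda$, then
\[
 \Psi(c,t,\Lambda')\leq\Psi(c,0,\Lambda),\qquad
 h(c(t))\leq(1-t)h(c(0))+t\,\Psi(c,0,\Lambda).
\]
\end{lemma}

\begin{proof}
Let $l$ be the secant of $q$ through $-1/\Lambda$ and $0$. Then $l(1)=\Psi(c,0,\Lambda)$, and $q(t)\leq l(t)$ by concavity. This gives the second inequality, because $(1-t)^2\leq1-t$. It also gives the first one for $t=1$. For $t<1$, we have $t-(1-t)/\Lambda'\geq-1/\Lambda$ and $t\geq0$. The secant through these two nodes therefore has slope at most that of $l$. It lies below $l$ at $t$, and hence also at $1$.
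\end{proof}

\subsection{The algorithm and its convergence}

A phase starts from a subspace $\X$ with $d(\X)\leq r<\pi/2$. Set $a_0=\frac12\cos r$ and, for $k\geq0$,
\[
 \eta_k=\frac1\gamma\min\Big\{1,\frac{a_0}4\Big(1+\frac{a_0}2\Big)^k\Big\},\qquad
 \Lambda_k=1+\frac{a_0}2(k-k_0)_+,
\]
where $k_0$ is the first index with $\eta_k=1/\gamma$. Let $\alpha_k=(1+\Lambda_k)\eta_k$ and $B_k=\alpha_k^2/\eta_k$. Then
\begin{equation}\label{eq:schedule}
 B_k-a_0\alpha_k\leq B_{k-1},\qquad(1-a_0)\eta_k\leq\eta_{k-1}\leq B_{k-1}.
\end{equation}
For $k\leq k_0$, the first inequality follows from $B_k=4\eta_k=2\alpha_k$. For $k>k_0$, it follows from $B_k=\gamma\alpha_k^2$ and $\alpha_k-\alpha_{k-1}=a_0/(2\gamma)$. Let $K\geq1$ be the first index with $\mu B_K\geq3a_0$. It satisfies
\begin{equation}\label{eq:length}
 K=\bigO\big(\sqrt{\kappa/a_0}+a_0^{-1}\log(1/a_0)\big).
\end{equation}

\begin{algorithm}[H]
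\caption{One phase on $\Gr(n,p)$}\label{alg:ball}
\begin{algorithmic}[1]
\STATE Given $\X$ and $r$, let $\X_1=\X$ and let $c_1$ be the constant geodesic at $\X$.
\FOR{$k=1,\dots,K$}
\STATE Let $t_k$ minimize $f(c_k(t))$ over $t\in[0,1]$.
\STATE $\Y_k=c_k(t_k)$ and $\Z_k=c_k\big(t_k-(1-t_k)/\Lambda_k\big)$
\STATE $\X_{k+1}=\Exp_{\Y_k}(-\eta_k\grad f(\Y_k))$
\STATE $c_{k+1}(t)=\Exp_{\X_{k+1}}(-t\Lambda_k\Log_{\X_{k+1}}\Z_k)$
\ENDFOR
\STATE Return $\bar\X=c_{K+1}\big(1/(1+\mu B_K)\big)$ and $\bar r=r/\sqrt{1+a_0}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ball}
If $f\in\F(\gamma,\mu)$ and $d(\X)\leq r<\pi/2$, then $d(\bar\X)\leq\bar r$.
\end{proposition}

\begin{proof}
Put $\Psi_k=\Psi(c_k,0,\Lambda_{k-1})$, $\Delta_k=f(\X_k)-f^*$ and $H=(1+a_0)r^2/2$. We show by induction that
\begin{equation}\label{eq:invariant}
 \Psi_k+B_{k-1}\Delta_k\leq H,\qquad h(\X_k)+\eta_{k-1}\Delta_k\leq H .
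\end{equation}
For $k=1$, this follows from $\Psi_1=h(\X)$, $B_0=a_0/\gamma$ and \eqref{eq:descent}.

Assume \eqref{eq:invariant} for $k$. Lemma~\ref{lem:secant} and $\eta_{k-1}\leq B_{k-1}$ give
\begin{equation}\label{eq:Y}
 h(\Y_k)+\eta_{k-1}\Delta_k\leq H .
\end{equation}
Hence $d(\Y_k)\leq r\sqrt{1+a_0}\leq r+a_0<\pi/2$, and $a(\Y_k)\geq\cos(r+a_0)\geq a_0$.

Write $g=\grad f(\Y_k)$ and $\Delta'=f(\Y_k)-f^*\leq\Delta_k$. By \eqref{eq:hinge} and (W),
\begin{equation}\label{eq:step}
 h(\X_{k+1})\leq h(\Y_k)-a_0\eta_k\Delta'+\tfrac12\eta_k^2\|g\|^2 .
\end{equation}
By \eqref{eq:descent}, the gradient step has length at most $d(\Y_k)$, so it is minimizing. Let $U=(1-t_k)c_k'(t_k)/\Lambda_k$. Then $\Z_k=\Exp_{\Y_k}(-U)$, and the search gives $\langle g,U\rangle\geq0$. A second use of \eqref{eq:hinge} gives
\[
 \dist(\X_{k+1},\Z_k)^2\leq\|U\|^2+\eta_k^2\|g\|^2 .
\]
Note that $c_{k+1}(-1/\Lambda_k)=\Z_k$. We insert the last two bounds in \eqref{eq:Psi} and obtain
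\[
 \Psi_{k+1}\leq\Psi(c_k,t_k,\Lambda_k)-a_0\alpha_k\Delta'+\tfrac12\alpha_k^2\|g\|^2 .
\]
The first term on the right is at most $\Psi_k$, by Lemma~\ref{lem:secant}. Also, $\frac12\eta_k\|g\|^2\leq\Delta'-\Delta_{k+1}$. Together with \eqref{eq:step}, this yields
\begin{align*}
 \Psi_{k+1}+B_k\Delta_{k+1}&\leq\Psi_k+(B_k-a_0\alpha_k)\Delta',\\
 h(\X_{k+1})+\eta_k\Delta_{k+1}&\leq h(\Y_k)+(1-a_0)\eta_k\Delta'.
\end{align*}
Now \eqref{eq:schedule} and \eqref{eq:Y} complete the induction.

Finally, (G) says that $\Delta_{K+1}\geq\mu h(\X_{K+1})$. By Lemma~\ref{lem:secant},
\[
 h(\bar\X)\leq\frac{\Psi_{K+1}+\mu B_Kh(\X_{K+1})}{1+\mu B_K}
 \leq\frac{H}{1+3a_0}\leq\frac{r^2}{2(1+a_0)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ball}
Let $f\in\F(\gamma,\mu)$ and $0<\varepsilon\leq1$, and suppose that a bound $d(\X_0)\leq r<\pi/2$ is known. Repeating Algorithm~\ref{alg:ball} gives a subspace within distance $\varepsilon$ of $\V$ in
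\[
 \bigO\left(\sqrt{\frac{\kappa}{\cos r}}+\frac1{\cos r}\log\frac2{\cos r}+\sqrt\kappa\log\frac1\varepsilon\right)
\]
iterations.
\end{theorem}

\begin{proof}
While $r\geq1$, we have $r-\bar r\geq a_0/3$ and $\sin\bar r\geq0.7$. Hence $\cos\bar r\geq1.1\cos r$. The bounds \eqref{eq:length} for these phases decrease geometrically, and their sum gives the first two terms. Once $r<1$, we have $a_0\geq1/4$. Each phase then has length $\bigO(\sqrt\kappa)$ and divides $r^2$ by at least $5/4$.
\end{proof}

\paragraph{Remark.}
For the block Rayleigh quotient, the two products $AX$ and $AQ$ determine $f$ and its gradient along a geodesic \cite[Section 8]{avv}. An iteration of Algorithm~\ref{alg:ball} therefore needs two block products and $\bigO(np)$ memory, as in \cite{avv}.

\section{A hard function for $p\geq2$}

The constant $a(\X)$ is set by the largest angle, but it weakens (W) in all directions. If one wanted vector $v_2$ is almost orthogonal to $\X$, then a very small slope towards another wanted vector $v_1$ is enough to satisfy (W). We supply this slope by a long chain that can be explored only one link per query. The function reveals $v_2$ only at the end of the chain. The main task is to keep (W) valid on the whole manifold.

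\subsection{Construction}

\paragraph{Parameters.}
Let $c_0=10^{-5}$, $0<s,\vartheta\leq c_0$ and $0<\nu\leq\vartheta^2/16$. Put
\[
 T=\Big\lfloor\frac{\vartheta}{600s\sqrt\nu}\Big\rfloor\geq1,\qquad
 b=\frac{\vartheta}{\sqrt T},\qquad
 \ell=\frac{\sqrt\nu}{5\sqrt T},\qquad
 M=T\ell^2+3\ell b .
\]
These choices give
\begin{equation}\label{eq:parameters}
 \ell\leq b/20,\qquad120\nu s\leq\ell b\leq240\nu s,\qquad M+2\nu s^2\leq\nu/10 .
\end{equation}

\paragraph{The minimizer.}
Take an orthonormal family $e_0,\dots,e_{T+1},x,v_3,\dots,v_p$, and let $\Pi$ be the projector onto its orthogonal complement. Define
\[
 v_1=\frac{e_0+b\sum_{k=1}^Te_k}{\sqrt{1+\vartheta^2}},\qquad
 v_2=sx+\sqrt{1-s^2}\,e_{T+1},\qquad\V=\myspan(v_1,\dots,v_p).
\]
The nonzero principal angles between $\X_0=\myspan(e_0,x,v_3,\dots,v_p)$ and $\V$ are $\arctan\vartheta$ and $\arccos s$.

Let $z_k=e_k-be_0$ for $1\leq k\leq T$. The Gram matrix of these vectors lies between $I$ and $2I$. The space $\V^\perp$ is the orthogonal sum of their span, the range of $\Pi$, and the line through $z=\sqrt{1-s^2}\,x-se_{T+1}$.

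\paragraph{Coordinates.}
For a subspace $\X$ with orthogonal projector $P$, and $V=[v_1\cdots v_p]$, define
\begin{gather*}
 m_k=(\|Pz_k\|-b)_+^2,\qquad\Phi=\Tr(\Pi P)+\sum_{k=1}^Tm_k,\qquad y_k=e_k^TPe_0+m_k/b,\\
 u=\|Pv_2\|^2,\qquad D=\det(V^TPV)=\prod_j\cos^2\theta_j,\qquad S=\sum_j\sin^2\theta_j .
\end{gather*}
Note that $D\leq\cos^2\theta_p\leq u$. Since $e_k^TPe_0\geq-\|Pz_k\|$, we have
\begin{equation}\label{eq:active}
 y_k\geq-2b,\qquad\text{and}\qquad y_k\leq b/2\ \Longrightarrow\ \|Pz_k\|\leq3b .
\end{equation}
The number $S$ is the trace of $P$ on $\V^\perp$, and $\|Pz_k\|^2\leq2m_k+2b^2$. Hence $S\leq2\Phi+2\vartheta^2+\|Pz\|^2$. We also have $\|Pz\|\leq\sin\theta_p$ and $S=\sum_j\|(I-P)v_j\|^2$. It follows that
\begin{equation}\label{eq:small}
 \sum_{j<p}\sin^2\theta_j\leq2\Phi+2\vartheta^2,\qquad
 \|(I-P)v_1\|^2\leq2\Phi+2\vartheta^2+u .
\end{equation}

\paragraph{The chain.}
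Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\Xi=\{\xi\in\R^T:\xi\geq0,\ \sum_k\xi_k\leq\ell\}$. For $y\in\R^T$, with the convention $y_0=\ell$, put
\begin{align*}
 L(y)={}&\ell^2\sum_{k=1}^T\sigma\Big(\frac{y_{k-1}}\ell\Big)\sigma\Big(\frac12+\frac{y_k}{6\ell}\Big)
 +\int_0^{y_T}\min\{\ell,\,t_+,\,(b/2-t)_+\}\,dt\\
 &+2\ell b+\min_{\xi\in\Xi}\big(\langle\xi,y\rangle+\tfrac12\|\xi\|^2\big).
\end{align*}

\begin{lemma}\label{lem:chain}
The gradient of $L$ is $\bigO(1)$-Lipschitz, and $0\leq L\leq M$ if all $y_k\geq-2b$. Moreover:
\begin{itemize}
\item[(i)] $0\leq\partial_kL\leq4\ell$, and $\partial_kL=0$ if $y_k\geq b/2$;
\item[(ii)] $\sum_k\partial_kL\geq\ell/5$ if $y_T\leq b/4$;
\item[(iii)] if $y_k=\dots=y_T=0$, then $\partial_jL=0$ for all $j>k$.
\end{itemize}
\end{lemma}

\begin{proof}
Almost everywhere, the first sum has a tridiagonal Hessian with bounded entries. The integrand is $1$-Lipschitz. The gradient of the last term is the projection $\xi$ of $-y$ onto $\Xi$. It is $1$-Lipschitz, has $\xi_k=0$ when $y_k\geq0$, and satisfies $\sum_k\xi_k=\min\{\ell,\sum_k(-y_k)_+\}$. The last term itself lies in $[-2\ell b,0]$ if all $y_k\geq-2b$. Together with $0\leq\sigma'\leq3/2$ and $\sigma(0)=\sigma'(0)=0$, this proves everything except (ii).

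For (ii), if some $y_k\leq-\ell$, then $\sum_k\xi_k=\ell$. Suppose this is not the case. If there is an index with $y_k<\ell$, take the first one. Then $\sigma(y_{k-1}/\ell)=1$, and $\sigma'\geq4/3$ on $[1/3,2/3]$ gives $\partial_kL\geq2\ell/9$. If there is no such index, then $\ell\leq y_T\leq b/4$ and the integrand at $y_T$ equals $\ell$.
\end{proof}

\paragraph{The function.}
We use three cutoffs:
\[
 \chi(t)=1-\sigma(t/c_0^2-1),\qquad
 \zeta(t)=\int_0^t\big(1-\sigma(t'/s^2-1)\big)dt',\qquad
 \Gamma=\sigma(4y_T/b).
\]
Thus $\chi$ decreases from $1$ to $0$ on $[c_0^2,2c_0^2]$. The function $\zeta$ equals $t$ on $[0,s^2]$, is constant on $[2s^2,\infty)$, and is at most $2s^2$. Define
\begin{equation}\label{eq:hard}
 f=\Phi+\nu(1-D)+\chi(u)\Big[M+\nu\zeta(D)-\chi(\Phi)\big(L(y)+\nu\Gamma\zeta(D)\big)\Big].
\end{equation}
The square bracket lies in $[0,\nu/10]$, by \eqref{eq:parameters}, \eqref{eq:active} and Lemma~\ref{lem:chain}. Hence $f\geq0=f(\V)$.

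\subsection{Weak-strong convexity and growth}

Fix $\X$ with $\theta_p<\pi/2$ and write $a=a(\X)$. A dot denotes the derivative in the direction $\Log_\X\V$.

\begin{lemma}\label{lem:drift}
We have
\[
 \dot m_k\leq0,\qquad\dot\Phi\leq\sum_k\dot m_k,\qquad\dot\Phi\leq-2a\Phi,\qquad
 \dot u\geq0,\qquad\dot D\geq2aD\sum_j\tan^2\theta_j .
\]
If $u,\Phi\leq2c_0^2$ and $y_k\leq b/2$, then $\dot y_k\geq b/4+\dot m_k/b$.
\end{lemma}

\begin{proof}
Choose principal bases $X$ of $\X$ and $R=X\cos\Theta+Q\sin\Theta$ of $\V$, where $\Theta$ is the diagonal matrix of principal angles. Then $\dot X=Q\Theta$. Let $\Omega=\Theta\cot\Theta$, so that $aI\preceq\Omega\preceq I$. For $w\perp\V$, the identity $R^Tw=0$ gives
\begin{equation}\label{eq:contract}
 \dot X^Tw=-\Omega X^Tw .
\end{equation}
The derivative of $\|Pw\|^2$ is therefore at most $-2a\|Pw\|^2$. This gives $\dot m_k\leq-2am_k$ and the claims about $\Phi$.

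Along the geodesic, $R$ is fixed and $\dot\Theta=-\Theta$. Hence $u=\|\cos\Theta\,R^Tv_2\|^2$ is nondecreasing, and $\dot D=2D\sum_j\theta_j\tan\theta_j$. The bound on $\dot D$ follows from $\theta_j\geq a\tan\theta_j$.

For the last claim, let $\omega=\|(I-P)v_1\|+\vartheta$. By \eqref{eq:small}, $\omega\leq4c_0$. With $\rho=R^Tv_1$, we have
\[
 \|(I-P)v_1\|=\|\sin\Theta\,\rho\|,\qquad X^Tv_1=\cos\Theta\,\rho,\qquad\dot X^Tv_1=\Theta\sin\Theta\,\rho .
\]
Since $\|e_0-v_1\|\leq\vartheta$ and $0\preceq I-\Omega\preceq\sin\Theta$, it follows that
\[
 \|\dot X^Te_0\|\leq2\omega,\qquad\|(I-\Omega)X^Te_0\|\leq\omega,\qquad\|X^Te_0\|^2\geq1-\omega^2 .
\]
Now differentiate $e_k^TPe_0=\langle X^Tz_k,X^Te_0\rangle+b\|X^Te_0\|^2$ and use \eqref{eq:contract}. This gives
\[
 e_k^T\dot Pe_0\geq b\|X^Te_0\|^2-e_k^TPe_0-3\omega\|Pz_k\|-4\omega b .
\]
Here $e_k^TPe_0\leq y_k\leq b/2$, and $\|Pz_k\|\leq3b$ by \eqref{eq:active}. The right-hand side is thus at least $b(1/2-\omega^2-13\omega)\geq b/4$.
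\end{proof}

\begin{proposition}\label{prop:convex}
The function \eqref{eq:hard} satisfies (G) and (W) with $\mu=\nu/10$.
\end{proposition}

\begin{proof}
We prove that
\begin{equation}\label{eq:goal}
 -\dot f\geq\tfrac54af\qquad\text{and}\qquad f\geq\nu S/2 .
\end{equation}
Since $S\geq4d^2/\pi^2$, the second inequality gives $f\geq2\mu d^2$. Then (W) follows from the first one, and (G) extends to $\theta_p=\pi/2$ by continuity.

Regard \eqref{eq:hard} as a function of the variables $\Phi,u,D,y$. Its partial derivatives satisfy
\begin{equation}\label{eq:partials}
 \partial_\Phi f\geq1,\qquad\partial_uf\leq0,\qquad\partial_Df=-\nu(1-\beta),\qquad
 \partial_{y_k}f=-\chi(u)\chi(\Phi)g_k,
\end{equation}
where
\[
 \beta=\chi(u)\zeta'(D)\big(1-\chi(\Phi)\Gamma\big)\in[0,\chi(u)],\qquad
 g_k=\partial_kL+\nu\zeta(D)\partial_k\Gamma .
\]
We have $0\leq g_k\leq4\ell+12\nu s^2/b\leq5\ell\leq b/4$, and $g_k=0$ if $y_k\geq b/2$. The last claim of Lemma~\ref{lem:drift} therefore applies whenever $\partial_{y_k}f\neq0$. The terms $\dot m_k/b$ use up at most a quarter of $-\dot\Phi$. Hence
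\begin{equation}\label{eq:slope}
 -\dot f\geq\tfrac32a\Phi+\nu(1-\beta)\dot D+\chi(u)\chi(\Phi)\frac b4\sum_kg_k ,
\end{equation}
and all three terms are nonnegative.

\emph{Case 1: $\Phi\geq c_0^2$.} Then $\Phi\geq16\nu$, so $f\leq\Phi+1.1\nu\leq1.1\Phi$. The first term of \eqref{eq:slope} is then at least $\frac54af$. By \eqref{eq:small}, $S\leq2\Phi+2$, and so $\nu S/2\leq\Phi\leq f$.

\emph{Case 2: $\Phi<c_0^2$.} Now $\chi(\Phi)=1$. Write $\pi_j=\sin^2\theta_j$. By \eqref{eq:small}, $\sum_{j<p}\pi_j\leq4c_0^2$, and therefore $\sum_{i<j}\pi_i\pi_j\leq4c_0^2S$. The Bonferroni inequalities give
\[
 \tfrac34S\leq1-D\leq S,\qquad
 D\sum_j\tan^2\theta_j=\sum_j\pi_j\prod_{i\neq j}(1-\pi_i)\geq\tfrac34S .
\]
Thus $f\geq\nu S/2$ and $\dot D\geq\frac32a(1-D)$.

Suppose that $\beta>0$. Then $D<2s^2$ and $y_T<b/4$. The first fact gives $\cos^2\theta_p\leq D/(1-4c_0^2)\leq3s^2$, so $a\leq3s$. By the second fact and Lemma~\ref{lem:chain}(ii), the last term of \eqref{eq:slope} is at least
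\[
 \beta\ell b/20\geq6\beta\nu s\geq2\beta\nu a .
\]
This makes up for the factor $1-\beta$ in the middle term. For every value of $\beta$, we obtain
\[
 -\dot f\geq\tfrac32a\big(\Phi+\nu(1-D)\big).
\]
The last summand of \eqref{eq:hard} is at most $\nu/10$, and it vanishes unless $D\leq u\leq2c_0^2$. Hence $f\leq\frac65(\Phi+\nu(1-D))$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Smoothness}

\begin{proposition}\label{prop:smooth}
The function \eqref{eq:hard} satisfies (S) with an absolute constant $\gamma=C_0$.
\end{proposition}

\begin{proof}
Along a unit-speed geodesic, choose bases with $\|X'\|=1$ and $X''=-X\Sigma^2$, where $\|\Sigma\|=1$. All functions in \eqref{eq:hard} have locally Lipschitz first derivatives. It therefore suffices to bound $f''$ almost everywhere.

\emph{The term $\Phi$.} The gradient of $w\mapsto(\|w\|-b)_+^2$ is $2$-Lipschitz and equals $2(1-b/\|w\|)_+w$. Thus
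\[
 |m_k'|\leq2\sqrt{m_k}\,\|X'^Tz_k\|,\qquad
 |m_k''|\leq2\|X'^Tz_k\|^2+2\|\Sigma X^Tz_k\|^2 .
\]
Since $\sum_kz_kz_k^T\preceq2I$, we get $\sum_k\|X'^Tz_k\|^2\leq2$ and $\sum_k|m_k''|\leq8$. The same computation, with threshold $0$ in place of $b$, applies to an orthonormal basis of the range of $\Pi$. Hence $|\Phi'|\leq4\sqrt\Phi$ and $|\Phi''|\leq12$. In particular, $\chi(\Phi)$ has bounded first and second derivatives. So do $\chi(u)$ and the vector $(e_k^TPe_0)_k$, because $P'$ and $P''$ are bounded.

\emph{The term $D$.} The exterior product of the columns of $X$ is a curve of unit vectors, with speed $1$ and acceleration at most $\sqrt3$. The number $D$ is the square of its inner product with a fixed unit vector. Thus $|D'|\leq2\sqrt D$ and $|D''|\leq6$. It follows that $\zeta(D)$ and its first two derivatives are $\bigO(s^2)$, $\bigO(s)$ and $\bigO(1)$.

\emph{The chain.} Call $k$ active if $y_k\leq b/2$. For active $k$, \eqref{eq:active} gives $\sqrt{m_k}\leq2b$, so $|m_k'|/b\leq4\|X'^Tz_k\|$. The active part of $y'$ therefore has norm $\bigO(1)$. Locally, $L$ does not depend on the other coordinates. Also, $\|\nabla L\|\leq4\ell\sqrt T\leq1$. By Lemma~\ref{lem:chain}, $L(y)'=\bigO(1)$ and
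\[
 |L(y)''|\leq\bigO(1)+\frac{4\ell}b\sum_k|m_k''|=\bigO(1).
\]
In the same way, $\Gamma'=\bigO(1/b)$ and $\Gamma''=\bigO(1/b^2)$. The first two derivatives of $\nu\Gamma\zeta(D)$ are thus $\bigO(\nu+\nu s^2/b^2)$. This is bounded, because \eqref{eq:parameters} gives $\nu s^2/b^2\leq\ell^2/\nu\leq1$.

All factors in the last summand of \eqref{eq:hard} are bounded as well, so the product rule completes the proof.
\end{proof}

\section{Lower bounds}

It remains to show that each query uncovers only one of the vectors $e_k$.

\begin{lemma}\label{lem:hide}
Let $1\leq k\leq T$, and let $\X$ be orthogonal to $e_k,\dots,e_{T+1}$. Then $f(\X)$ and $\grad f(\X)$ are determined by $\X$, the parameters, and the vectors $x,v_3,\dots,v_p,e_0,\dots,e_k$.
\end{lemma}

\begin{proof}
For $k\leq j\leq T$ we have $\|Pz_j\|\leq b$. So $m_j$ and its gradient vanish, and $y_j=0$. The trace $\Tr(\Pi P)$ equals $p$ minus the sum of $\|Pe\|^2$ over the orthonormal family. The terms with $e\perp\X$ vanish together with their gradients. Thus $\Phi$, its gradient, $y$, and the gradients of $y_1,\dots,y_k$ depend only on the listed data.

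Since $y_T=0$, both $\Gamma$ and its gradient vanish. By Lemma~\ref{lem:chain}(iii), $\partial_{y_j}f=0$ for $j>k$. Finally, $D\leq u\leq s^2$. Hence $\chi(u)=1$, $\chi'(u)=0$, $\zeta(D)=D$ and $\beta=1$ in \eqref{eq:partials}. The variables $u$ and $D$ therefore contribute neither to the value nor to the gradient.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\geq2$, $0<s\leq c$ and $C/\sqrt\kappa\leq\vartheta\leq c$. Put $N=\sqrt\kappa\,\vartheta/s$, and let $n\geq CpN$. For every start $\X_0$ and every deterministic method that makes at most $cN$ queries, there is an $f\in\F(\gamma,\mu)$ such that:
\begin{itemize}
\item[(i)] the nonzero principal angles between $\X_0$ and $\V$ are $\arctan\vartheta$ and $\arccos s$;
\item[(ii)] the largest principal angle between the output and $\V$ is still at least $\arccos s$.
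\end{itemize}
\end{theorem}

\begin{proof}
By scaling, we may assume that $\gamma=C_0$. Set $\nu=10\mu=10C_0/\kappa$. For suitable $c$ and $C$, the construction of Section~6 applies, $T\geq cN$, and $n\geq3p(T+1)$.

Let $e_0,x,v_3,\dots,v_p$ be an orthonormal basis of $\X_0$. When the method makes its $k$th query, choose a unit vector $e_k$ orthogonal to all previously chosen vectors and to the first $k$ queries. Answer as prescribed by Lemma~\ref{lem:hide}. After the method has stopped, choose the remaining vectors up to $e_{T+1}$ in the same way, and orthogonal to the output as well. Each choice is subject to fewer than $3p(T+1)$ linear constraints, so it is possible.

By Lemma~\ref{lem:hide}, all answers are correct for the resulting function \eqref{eq:hard}. This function belongs to $\F(\gamma,\mu)$ by Propositions~\ref{prop:convex} and~\ref{prop:smooth}, and it satisfies (i). The output is orthogonal to $e_{T+1}$, so it has $\cos\theta_p\leq\|Pv_2\|\leq s$.
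\end{proof}

We restate the result in terms of the initial distance. Let $\mathcal N(r)$ be the least number of queries with which a deterministic method gets within distance $1$ of $\V$, for all $f\in\F(\gamma,\mu)$ with $d(\X_0)\leq r$.

\begin{corollary}\label{cor:lower}
Let $p\geq2$.
\begin{itemize}
\item[(i)] If $C/\kappa\leq\cos r\leq c$, with $r<\pi/2$, and $n\geq Cp\kappa$, then $\mathcal N(r)=\Omega(\sqrt{\kappa/\cos r})$. If also $\cos r\geq(\log\kappa)^2/\kappa$, then
\[
 \mathcal N(r)=\Theta\big(\sqrt{\kappa/\cos r}\big).
\]
\item[(ii)] Fix $r>\pi/2$. If $\kappa$ and $n/(p^2\kappa)$ are large enough, then deterministic methods need $\Omega(\sqrt{\kappa n})$ queries to get within distance $1$ of $\V$. This holds even for starts with $d(\X_0)\leq r$ and $\cos\theta_p=n^{-1/2}$. The constants in this part depend on $r$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:lower} with $s=2\cos r$ and $\vartheta=\sqrt{\cos r}$. Then
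\[
 d(\X_0)^2\leq(r-\cos r)^2+\cos r\leq r^2
\]
and $N=\frac12\sqrt{\kappa/\cos r}$. The matching upper bound is Theorem~\ref{thm:ball}, whose second term is dominated by the first in the stated range.

For (ii), take $s=n^{-1/2}$ and $\vartheta=\min\{c,\sqrt{r^2-\pi^2/4}\}$.
\end{proof}

For $p=1$, Theorem~\ref{thm:line} gives $\bigO(\sqrt\kappa\log(2/\cos r))$ and $\bigO(\sqrt\kappa\log n)$ in the same two situations.

\section{Conclusion}

For a single eigenvector, smoothness, quadratic growth and weak-strong convexity explain the global Lanczos rate, including its logarithmic dependence on the start. For subspaces, they give acceleration on every ball of fixed radius below $\pi/2$. They do not give it to deterministic methods uniformly up to that radius. A deterministic global accelerated bound for the method of \cite{avv}, or for any other method based on gradients and geodesic searches, must use more about the block Rayleigh quotient than these three properties.

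Three questions remain open. Our upper and lower bounds do not match when $\cos r$ is much smaller than $1/\kappa$. The hard function depends on the method and on the start, so we do not bound randomized methods, including those that only randomize the start. Finally, the obstruction comes from using one convexity constant for all principal angles. An inequality that treats each angle separately might restore global acceleration for all $p$.

\end{document}
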